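\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=2.8cm,bottom=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}

\begin{frontmatter}

\title{On the Hardness of Minimum Entropy Couplings\\ with Three or More Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum entropy of a coupling of $m$ distributions on $n$ letters can be computed to any prescribed accuracy by examining $2^{O(m^2n\log n)}$ vertices of a transportation polytope. The original proof of NP-hardness accounts only for an exponent of order $n$. We show that, for an absolute constant $c>0$ and all $m\ge3$, $n\ge2$, every \textsc{3-Sat} instance with at most $c\,m^2n\log n$ clauses can be translated in polynomial time into one instance with $m$ marginals on $n$ letters. The same holds for every \textsc{Subset sum} instance with $N\le c\,m^{3/2}n\sqrt{\log n}$ numbers of $N$ bits. The probabilities and the required accuracy have polynomially many bits. It follows that the problem is NP-hard even for Bernoulli marginals, and that a $2^{O(n)}$ algorithm for three marginals, as is known for two, would solve these \textsc{Subset sum} instances in time $2^{O(N/\sqrt{\log N})}$. The reductions are unconditional. If the exponential time hypothesis holds, they show that the exponent of vertex enumeration has the optimal order for three marginals, for Bernoulli marginals, and for $m=n$.
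\end{abstract}

\end{frontmatter}

\section{Introduction}

A minimum entropy coupling is a joint distribution of least entropy among those with prescribed marginals. Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} proved that finding one is NP-hard, and strongly so, for two marginals; see also the related work of Vidyasagar \cite{vidyasagar}. The version with $m$ marginals on $n$ letters arises in entropic causal inference \cite{kocaoglu}, and its approximability has been studied in detail. Constant additive guarantees were obtained in \cite{cgv,li,ckqgk}, an approximation scheme for fixed $m$ by Compton \cite{compton}, and an efficient scheme for arbitrary $m$ by Wang \cite{wang}. The last paper also gives a conditional lower bound, for two marginals, on the dependence of the running time on the accuracy.

Less is known about exact or high-precision solutions. Compton, Katz, Qi, Greenewald and Kocaoglu \cite{ckqgk} solve the case $m=2$ in time $9^n\operatorname{poly}(n)$. For $m\ge3$, the general method known to us is enumeration of the vertices of the polytope of couplings \cite{ckqgk,ma}, which takes $2^{O(m^2n\log n)}$ steps. On the other side, the reduction in \cite{kss} spends one letter on each number of a \textsc{Subset sum} instance. It therefore gives no evidence against a running time of $2^{O(n)}\operatorname{poly}(m)$, and it says nothing about alphabets of bounded size.

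We show that, as soon as $m\ge3$, an instance can express a satisfiability problem with $\Omega(m^2n\log n)$ clauses. Up to a constant factor, this is the number of bits guessed by vertex enumeration. The table lists the size $N$ of the problems that can be encoded, up to constant factors.

\begin{center}
\begin{tabular}{lccc}
\hline
 & \textsc{Subset sum} & \textsc{3-Sat} & exponent of the\\
marginals & ($N$ numbers of $N$ bits) & ($N$ clauses) & known algorithm\\
\hline
$m=2$ \cite{kss,ckqgk} & $n$ & $n$ & $n$\\
$m=3$ & $n\sqrt{\log n}$ & $n\log n$ & $n\log n$\\
$n=2$ & $m^{3/2}$ & $m^2$ & $m^2$\\
$m\ge3$, $n\ge2$ & $m^{3/2}n\sqrt{\log n}$ & $m^2n\log n$ & $m^2n\log n$\\
\hline
\end{tabular}
\end{center}

\noindent
The \textsc{3-Sat} entry of the first row comes from the textbook reduction to \textsc{Subset sum}. The reductions in the other rows are proved here.

Section \ref{prelim} collects the facts on entropy and couplings that we need, and introduces a class of linear systems that contains both source problems.

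Section \ref{main} contains the main theorem and its proof. The first half of the proof is arithmetical and packs many binary unknowns into few numbers. Reductions that gain a logarithmic factor by packing are known for other problems \cite{cygan,knop}. The closest to ours is that of Sato, Wu and Yagiura \cite{sato}, who use modular arithmetic to encode a sparse formula on $N$ variables in permutation problems on $O(N/\log N)$ numbers. In the second half we make the minimum entropy coupling solve a linear system. The argument of \cite{kss} asks whether the joint entropy can equal the entropy of one marginal, in which case the masses of the coupling are known in advance. We apply that argument only to the leading terms of the masses, one scale at a time, and use the lower-order terms as unknowns.

Section \ref{comments} derives the consequences for running times and for compression of instances, and states the limitations of the result.

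\section{Preliminaries}
\label{prelim}

We write $[n]=\{1,\dots,n\}$. For a vector $\delta$ and a set $s$ of indices, $\delta(s)$ is the sum of the entries indexed by $s$. The base of $\log$ is $2$, while entropy is measured in nats. All constants in $O(\cdot)$ are absolute.

\subsection{Entropy of nonnegative vectors}

Let $\varphi(x)=-x\ln x$, with $\varphi(0)=0$, and put $H(y)=\sum_i\varphi(y_i)$ for any nonnegative vector $y$. If $y$ has total mass $Z>0$, then
\begin{equation}
\label{normalize}
 H(y/Z)=H(y)/Z+\ln Z .
\end{equation}
For $x,x'>0$ we have
\begin{equation}
\label{split}
 \varphi(x)+\varphi(x')-\varphi(x+x')=x\ln\Big(1+\frac{x'}{x}\Big)+x'\ln\Big(1+\frac{x}{x'}\Big)\ge\min\{x,x'\},
\end{equation}
because the middle expression increases in both arguments and $2\ln2>1$. Moreover, for $B\ge1$,
\begin{equation}
\label{lipschitz}
 |\varphi(x)-\varphi(x')|\le(1+\ln B)\,|x-x'|\qquad\text{for }x,x'\in\{0\}\cup[1/B,B].
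\end{equation}

Call a sequence of positive integers $b_1,\dots,b_J$ \emph{lacunary} if $b_{j+1}\ge3b_j$ for all $j<J$. Such a sequence satisfies $b_j>2\,b([j-1])$. The next lemma rests on majorization, a standard tool for this problem \cite{cgv}.

\begin{lemma}
\label{major}
Let $b_1,\dots,b_J$ be lacunary. Let $y_1\ge y_2\ge\dots$ be a finite sequence of positive numbers of total mass $b([J])+\theta\le B$, where $\theta\ge0$. Suppose that each $b([j])$, $j\in[J]$, is the sum of some entries of $y$. Then the vector $b'=(b_J+\theta,b_{J-1},\dots,b_1,0,\dots,0)$ satisfies
\begin{equation}
 H(y)\ge H(b')+\frac{\lVert y-b'\rVert_2^2}{2B}.
\end{equation}
\end{lemma}

\begin{proof}
Choose sets $I_l$ with $y(I_l)=b([l])$. We claim that, for each $j\in[J]$, the mass $\rho$ left after deleting the first $J-j$ entries of $y$ is at least $b([j])$. Suppose that $\rho<b([j])$. Since $b([l])\ge2b([l-1])$, we have
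\[
 b([l])\ge b([j])+\sum_{i=j}^{l-1}b([i])>\rho+\sum_{i=j}^{l-1}y(I_i)\qquad(j\le l\le J).
\]
Thus each of these sets $I_l$ contains a deleted index outside $I_j\cup\dots\cup I_{l-1}$. This gives $J-j+1$ distinct deleted indices, a contradiction.

By the claim, $y$ has at least $J$ entries and all partial sums of $b'-y$ are nonnegative, the last being zero. As $\varphi'(y_i)$ is nondecreasing in $i$, summation by parts gives $\sum_i\varphi'(y_i)(b'_i-y_i)\le0$. Finally, $\varphi''\le-1/B$ on $(0,B]$, so
\[
 \varphi(b'_i)\le\varphi(y_i)+\varphi'(y_i)(b'_i-y_i)-\frac{(b'_i-y_i)^2}{2B}.
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Couplings of several distributions}
\label{couplings}

Let $\mathcal C(P_1,\dots,P_m)$ be the polytope of distributions on $[n]^m$ with marginals $P_1,\dots,P_m$, and let $\Hmin(P_1,\dots,P_m)$ be the minimum of $H$ over it. Elements of the product alphabet are called \emph{cells}, and a coupling is represented by the list of its nonzero entries. To avoid exact comparisons of sums of logarithms, we include the accuracy in the input.

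\begin{description}
\item[Problem:] \textsc{Minimum entropy coupling}
\item[Instance:] Rational distributions $P_1,\dots,P_m$ on $[n]$ and a rational $\eta>0$, all written in binary.
\item[Task:] Find $S\in\mathcal C(P_1,\dots,P_m)$ with $H(S)\le\Hmin(P_1,\dots,P_m)+\eta$.
\end{description}

\noindent
Hardness results for this problem also apply to finding an exact minimizer, which is the formulation in \cite{kss}. The notation $O^*(\cdot)$ suppresses factors polynomial in the input length.

By concavity, the minimum is attained at a vertex. The columns of the constraint matrix indexed by the support of a vertex are linearly independent. Hence the support has at most $mn$ cells and determines the vertex (cf.\ \cite[Lemma 5.1]{ckqgk}). Trying all supports solves the problem in time
\begin{equation}
\label{enumeration}
 O^*\big((n^m)^{mn}\big)=O^*\big(2^{m^2n\log n}\big).
\end{equation}

\subsection{Linear systems in binary unknowns}

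\begin{definition}
For positive integers $R,k$, an \emph{$(R,k)$-system} is a system of at most $R$ linear equations in $\{0,1\}$-valued unknowns. Each equation involves at most $k$ unknowns, and its coefficients and right-hand side are integers of absolute value less than $2^k$. Different equations may share unknowns arbitrarily.
\end{definition}

By a \textsc{Subset sum} instance \emph{of order $N$} we mean at most $N$ nonnegative integers $d_j$ and a nonnegative target, all less than $2^N$.

\begin{lemma}
\label{sources}
Let $k\ge5$ and $\kappa=\lfloor k/5\rfloor$. Every \textsc{3-Sat} instance with at most $R\kappa$ clauses, and every \textsc{Subset sum} instance of order at most $\lfloor\sqrt R\rfloor\kappa$, can be converted into an equivalent $(R,k)$-system in time polynomial in $Rk$.
\end{lemma}

\begin{proof}
A clause with literals $\ell_1,\ell_2,\ell_3$ holds if and only if $\ell_1+\ell_2+\ell_3-w-w'-1=0$ for some values of two new binary unknowns $w,w'$. The left-hand side always lies in $[-3,2]$. So $\kappa$ such equations are equivalent to their linear combination with multipliers $1,4,\dots,4^{\kappa-1}$. This proves the first claim.

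For the second, let $g=\lfloor\sqrt R\rfloor$. Divide the numbers into groups $G_1,\dots,G_g$ of size at most $\kappa$, and let $d_{j,1},\dots,d_{j,g}$ be the digits of $d_j$ in base $2^\kappa$, least significant first. Let $w_j$ indicate whether $d_j$ is chosen. Adding the chosen numbers of $G_i$ to a running total is described by
\[
 z_{i-1,h}+z'_{i,h-1}+\sum_{j\in G_i}d_{j,h}w_j=z_{i,h}+2^\kappa z'_{i,h}\qquad(i,h\in[g]).
\]
Here $z_{0,h}=z'_{i,0}=z'_{i,g}=0$, the $z_{g,h}$ are the digits of the target, and each remaining digit $z_{i,h}$ and carry $z'_{i,h}$ is written with $\kappa$ binary unknowns. A solution of the instance satisfies these equations with carries at most $\kappa$. Conversely, summing the equations with multipliers $2^{\kappa(h-1)}$ shows that $\sum_jd_jw_j$ equals the target.
\end{proof}

\section{Linear systems and minimum entropy couplings}
\label{main}

This section is devoted to the following result.

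\begin{theorem}
\label{mainthm}
There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $m\ge3$, $n\ge2$, and an $(R,k)$-system with
\begin{equation}
 CR\le m\log n,\qquad Ck\le mn,
\end{equation}
the algorithm outputs, in time polynomial in $mn$, rational distributions $P_1,\dots,P_m$ on $[n]$ and rational numbers $h$ and $\gamma>0$ such that
\begin{enumerate}
\item if the system is solvable, then $\Hmin(P_1,\dots,P_m)\le h-\gamma$;
\item otherwise, $\Hmin(P_1,\dots,P_m)\ge h+\gamma$.
\end{enumerate}
\end{theorem}

Sections \ref{packing} and \ref{selection} turn the given system into a well-conditioned system in $O(mn)$ real unknowns whose inputs are subset sums. Section \ref{layered} analyzes couplings whose masses lie on widely separated scales. Sections \ref{many} and \ref{three} construct the marginals.

\subsection{Packing the equations}
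\label{packing}

We first arrange the unknowns in a matrix and express all conditions through two numbers attached to each column. The routing in Step 1 below follows the idea of Clos networks \cite{clos}. Step 3 uses the Chinese remainder theorem to perform many small multiplications with one large one. This is a familiar device; compare the embeddings of \cite{ccxy}.

\begin{lemma}
\label{twoeq}
Given an $(R,k)$-system with $R\le k$ and $k\ge2$, one can compute in time $k^{O(1)}$ distinct odd primes $p_1,\dots,p_R\le k^{O(1)}$, a number $K=O(k)$, vectors $e^1,e^2,e^3\in\mathbb Z^K$ and an integer $\tau$ with the following property. Let $\alpha=(1/p_r)_{r\in[R]}$ and $\beta=(2^{-r})_{r\in[R]}$. The system is solvable if and only if some $W\in\{0,1\}^{R\times K}$ satisfies
\begin{equation}
\label{bilinear}
 \alpha\tr We^1+\beta\tr We^2=\tau,\qquad \beta\tr We^3=0 .
\end{equation}
\end{lemma}

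\begin{proof}
Write $W_j$ for the $j$th column of $W$.

\emph{Step 1: rows and shifts.}
Give the $r$th equation private copies of its unknowns, stored in the first $k$ entries of row $r$. Join the copies of each unknown in a path of equalities, called links. The links form a loopless multigraph on $[R]$ of degree at most $2k$. Color its edges greedily with $4k$ colors, so that adjacent edges get different colors. Distribute the colors among the rows, at most $w=\lceil4k/R\rceil$ to a row. Each link will be checked in the row that holds its color. For any $r,r'$, at most $w$ links with an end in row $r$ are checked in row $r'$.

For each integer $d$ with $|d|<R$, reserve $w$ pairs $(j,j')$ of new columns and impose on each the \emph{shift condition}
\begin{equation}
\label{shift}
 \beta\tr W_{j'}=2^{-d}\,\beta\tr W_j .
\end{equation}
By uniqueness of finite binary expansions, it forces $W_{r+d,j'}=W_{r,j}$ whenever $r,r+d\in[R]$. To a link end in row $r$ whose link is checked in row $r'$, allot a pair with $d=r'-r$. Different ends with the same $(r,r')$ get different pairs. Require $W_{r,j}$ to equal the unknown at this end, so that its value reappears as $W_{r',j'}$. The link then becomes an equality between two entries of row $r'$.

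These conditions imply all links. Conversely, an assignment satisfying the links extends to one satisfying these conditions, by setting the unused entries to zero. Since $Rw=O(k)$, there are $O(k)$ columns. Apart from \eqref{shift}, each row is subject to at most one original equation and to $O(k)$ equalities between its own entries.

\emph{Step 2: small coefficients.}
In each row, multiply the equalities by $1,2,4,\dots$ and the original equation by the next power of two, and add. The result is an equivalent equation $a_0+\sum_ja_jW_{r,j}=0$ with $K'=O(k)$ terms and coefficients of $O(k)$ bits. Write $a_j=\sum_{h=1}^{E}a_{j,h}k^{h-1}$ with $|a_{j,h}|<k$, where $E=O(k/\log k)$ is the same for all rows. The equation holds if and only if there are integers $z_0,\dots,z_E$, with $z_0=z_E=0$, such that
\[
 a_{0,h}+\sum_ja_{j,h}W_{r,j}+z_{h-1}-kz_h=0\qquad(h\in[E]).
\]
By induction, such integers satisfy $|z_h|\le K'$. Store each $z_h+K'$, $0<h<E$, in binary in $O(\log k)$ new entries of the row.

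There are still $O(k)$ columns. The conditions on row $r$ now read $F_{h,r}=0$ for $h\in[E]$. Each $F_{h,r}$ is an integer affine form in the entries of row $r$, and $|F_{h,r}|\le k^{C_0}$ on binary arguments, for an absolute constant $C_0\ge1$.

\emph{Step 3: one prime for each row.}
Let $p_1,\dots,p_R$ be the smallest primes exceeding $k^{C_0}$. They are at most $k^{O(1)}$ by Chebyshev's estimate. Let $\Pi$ be their product. Choose integers $\hat a_{j,h}\in[0,\Pi)$ congruent, modulo each $p_r$, to the coefficient of $W_{r,j}$ in $F_{h,r}$. Choose $\hat a_{0,h}$ in the same way for the constant terms. Then
\[
 Z_h=\hat a_{0,h}\sum_r\frac1{p_r}+\sum_j\hat a_{j,h}\,\alpha\tr W_j
\]
differs from $\sum_rF_{h,r}/p_r$ by an integer. Hence $Z_h$ is an integer if and only if $p_r$ divides $F_{h,r}$ for every $r$, that is, if and only if $F_{h,r}=0$ for every $r$.

We have $0\le Z_h\le2^{O(R\log k)}$. As a column $W_j$ varies, $2^R\beta\tr W_j$ takes every integer value in $[0,2^R)$. So $Z_h$ is an integer if and only if
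\begin{equation}
\label{integrality}
 Z_h=\sum_{i\ge1}2^{Ri}\,\beta\tr W_{j(h,i)}
\end{equation}
for some contents of $O(\log k)$ new columns $j(h,1),j(h,2),\dots$. This adds $O(E\log k)=O(k)$ columns in total.

Only conditions \eqref{shift} and \eqref{integrality} remain. After multiplication by $4^R\Pi$, each asks for the vanishing of an integer affine form in the quantities $\alpha\tr W_j$ and $\beta\tr W_j$, whose values are integers of $k^{O(1)}$ bits. Take an integer larger than all these values in absolute value, and use its successive powers as multipliers. The conditions \eqref{integrality} then merge into the first equation of \eqref{bilinear}, and the conditions \eqref{shift} into the second.
\end{proof}

We next replace the three coefficient vectors by one lacunary sequence.

\begin{lemma}
\label{items}
In the setting of Lemma \ref{twoeq}, one can compute in time $k^{O(1)}$ a lacunary sequence $b_1,\dots,b_J$, with $J=4K$, and integers $\tau_0,\dots,\tau_3$ such that the system is solvable if and only if there are subset sums $\sigma_{g,r},\sigma'_{g,r}$ of this sequence $(0\le g\le3$, $r\in[R])$ with
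\begin{gather}
\label{mask}
 \sigma_{g,r}+\sigma'_{g,r}=\tau_g,\\
\label{final}
 \sum_r\frac{D_{1,r}}{p_r}+\sum_r2^{-r}D_{2,r}=64\tau,\qquad\sum_r2^{-r}D_{3,r}=0,
\end{gather}
where $D_{g,r}=4^{3-g}\sigma_{g,r}-64\,\sigma_{0,r}$.
\end{lemma}

\begin{proof}
Put $e^0=0$, and let $M$ be a sufficiently large integer; $k^{O(1)}$ bits suffice for both uses below. The numbers $b^g_j=4^g(M^j+e^g_j)$, for $0\le g\le3$ and $j\in[K]$, form a lacunary sequence when sorted. Let $\tau_g=\sum_jb^g_j$.

A lacunary sequence satisfies no nontrivial linear relation with integer coefficients in $[-2,2]$. So \eqref{mask} says exactly that the two subsets partition $\{b^g_1,\dots,b^g_K\}$. Thus the possible values are $\sigma_{g,r}=\sum_jW^g_{r,j}b^g_j$, with arbitrary binary matrices $W^0,\dots,W^3$. The first equation of \eqref{final}, divided by $64$, becomes
\[
 \sum_jM^j\rho_j+\alpha\tr W^1e^1+\beta\tr W^2e^2=\tau,\qquad
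 \rho_j=\alpha\tr(W^1_j-W^0_j)+\beta\tr(W^2_j-W^0_j).
\]
Here $2^R\Pi\rho_j$ is an integer and $|\rho_j|\le R+1$. For large $M$ the equation therefore forces $\rho_j=0$ for all $j$. Reducing $2^R\Pi\rho_j$ modulo the odd primes $p_r$ gives $W^1=W^0$, and uniqueness of binary expansions then gives $W^2=W^0$. In the same way, the second equation forces $W^3=W^0$. When the four matrices coincide, \eqref{final} is \eqref{bilinear}.
\end{proof}

\subsection{Selection systems}
\label{selection}

A marginal prescribes the sums over a family of disjoint sets. We now bring the equations into that form.

\begin{definition}
A \emph{selection system} consists of a finite set $V$ divided into pairs $\{a,\bar a\}$, a lacunary sequence of \emph{items} $b_1,\dots,b_J$, and a list of \emph{packs}. A pack is a family of disjoint nonempty subsets of $V$, called \emph{tests}, whose union is not all of $V$. Each test $s$ has an integer \emph{target} $c(s)$, and each pack is either \emph{ordinary} or \emph{selecting}. Every pair $\{a,\bar a\}$ is a test of an ordinary pack, with target $0$.

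A \emph{solution} is a vector $u\in\mathbb R^V$ such that
\begin{enumerate}
\item $u(s)=c(s)$ for every test of an ordinary pack;
\item for every selecting pack there are disjoint sets $I_s\subseteq[J]$, one for each of its tests, with $u(s)+b(I_s)=c(s)$.
\end{enumerate}
The system is \emph{$\Lambda_0$-stable} if $\lVert\delta\rVert_\infty\le\Lambda_0\max_s|\delta(s)|$ for all $\delta\in\mathbb R^V$, the maximum being over the tests of all packs.
\end{definition}

\begin{lemma}
\label{circuit}
Let $\mu\ge1$ and $\nu\ge2$ be integers, and put $k=\mu\nu$ and $L=\max\{1,\lfloor\frac12\log\nu\rfloor\}$. Every $(R,k)$-system with $8R\le\mu L$ can be converted in time $k^{O(1)}$ into a $k^{O(1)}$-stable selection system that is solvable if and only if the given system is. It has $|V|,J=O(k)$, exactly $\mu$ selecting packs, $O(\mu)$ ordinary packs, and at most $\nu-1$ tests in each pack.
\end{lemma}

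\begin{proof}
Since $R\le k$, Lemma \ref{items} applies.

\emph{The equations.}
Introduce \emph{inputs} $y_{i,v}$, for $i\in[\mu]$ and $0\ne v\in\{0,1\}^L$. They are to take values $b(I_{i,v})$, where for each $i$ the sets $I_{i,v}$ are disjoint. The $\mu L$ sums $\sum_{v:v_l=1}y_{i,v}$, for $i\in[\mu]$ and $l\in[L]$, are then subset sums of the items. Any $\mu L$ subset sums arise in this way, by sorting the items according to their membership patterns $v$. Define the unknowns $\sigma_{g,r},\sigma'_{g,r}$ to be $8R$ of these sums, define $D_{g,r}$ from them, and impose \eqref{mask}. Express \eqref{final} by
\begin{gather}
\label{divide}
 p_rw_r=D_{1,r},\\
\label{halve}
 2z_{g,r}=z_{g,r+1}+D_{g,r},\qquad z_{g,R+1}=0\qquad(g=2,3),\\
 \sum_rw_r+z_{2,1}=64\tau,\qquad z_{3,1}=0,
\end{gather}
in real unknowns $w_r$, $z_{g,r}$.

\emph{The products $p_rw_r$.}
We compute these with coefficients $0,\pm1$, many at a time. By Bertrand's postulate there is a prime $q$ with $\mu\le q^2=O(\mu)$. Divide $[R]$ into at most $L$ groups of size at most $q^2$. Within a group, assign to the indices distinct lines of the affine plane $\mathbb F_q^2$. Given integers $0\le d_r\le q$, choose a set $X_r$ of $d_r$ points on the line of $r$. For each point $\xi$ introduce the unknown $t_\xi=\sum_{r:\,\xi\in X_r}w_r$. Two lines share at most one point, so
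\begin{equation}
 d_rw_r=\sum_{\xi\in X_r}t_\xi-\sum_{r'\ne r:\ X_r\cap X_{r'}\ne\emptyset}w_{r'} .
\end{equation}
Thus at most $2q^2$ equations with coefficients $0,\pm1$ multiply all unknowns of a group by prescribed integers in $[0,q]$.

Now apply Horner's rule to the expansions of the $p_r$ in base $q$. In each round, copy the $w_r$ from the preceding round, multiply the copies by the current digits, multiply the accumulated values by $q$, and add. A round takes $O(q^2)$ equations per group and uses only its own unknowns and those of the preceding round. The number of rounds is $O(\log k/\log q)=O(\log\nu)$. Altogether this needs $O(\mu\log^2\nu)=O(k)$ equations and unknowns.

\emph{The other equations.}
Replace $p_rw_r$ in \eqref{divide} by the output of the last round. The absolute values of all coefficients of unknowns in the equations outside the rounds then sum to $O(\mu L2^L)=O(k)$. Replace each unknown occurring there by a chain of equal copies, with one copy for each unit of its coefficients and one for the connection to the rounds. Replace each long sum by a chain of partial sums. This gives $O(k)$ equations with coefficients $\pm1$ and at most three unknowns each, and every unknown occurs in $O(1)$ of them. In the complete system, each equation therefore shares unknowns with only $O(\mu)$ others.

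\emph{Conditioning.}
Suppose that some vector satisfies the homogeneous versions of all equations up to an error $\eta$, and that its inputs are at most $\eta$ in absolute value. Call a quantity \emph{small} if its absolute value is at most $k^{O(1)}\eta$. The chains have length $O(k)$, so the equations they replace hold up to small errors. Hence the $\sigma$'s and $D$'s are small, and so are the $z$'s, because \eqref{halve} is a contraction.

Compare each unknown in the rounds with the value it would have if computed exactly from the $w_r$. One round enlarges the bound on these differences by a factor $q^{O(1)}$, and $q^{O(\log k/\log q)}=k^{O(1)}$. So all the differences are small. It follows that $p_rw_r-D_{1,r}$ is small, hence $w_r$ is small, and hence so are all remaining unknowns.

\emph{The packs.}
Let $V$ contain a pair $a,\bar a$ for each unknown, representing its value and the negative of its value. An equation becomes the test containing $a$ for each coefficient $+1$ and $\bar a$ for each coefficient $-1$, with its right-hand side as target. Greedy coloring arranges these tests in $O(\mu)$ families of disjoint sets, and the pairs form one more family. There are $O(\mu\nu)$ tests and none equals $V$. So the families can be split into $O(\mu)$ ordinary packs, each having at most $\nu-1$ tests and not covering $V$.

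The $i$th selecting pack consists of the $2^L-1\le\nu-1$ singletons $\{\bar y_{i,v}\}$ with target $0$. It expresses $y_{i,v}=b(I_{i,v})$. Equivalence now follows from Lemma \ref{items}. Finally, suppose that $|\delta(s)|\le\eta$ for all tests. The entries of $\delta$ at the unbarred elements satisfy the homogeneous equations up to $O(k)\eta$ and have inputs at most $2\eta$ in absolute value. The conditioning argument gives stability.
\end{proof}

\subsection{Marginals with separated scales}
\label{layered}

The next definition describes marginals through an intended coupling. Its larger masses, the atoms, are specified up to small corrections. Its smallest masses are the items, whose positions are left free.

\begin{definition}
A \emph{design} consists of the following data:
\begin{enumerate}
\item a finite set $\A$ of \emph{atoms}, divided into nonempty \emph{levels} $\A_0,\dots,\A_{T-1}$, with positive integer \emph{weights} $x_a$;
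\item a lacunary sequence of items $b_1,\dots,b_J$;
\item disjoint finite sets $\Sigma_1,\dots,\Sigma_m$ of \emph{states}, and maps $f_i:\A\to\Sigma_i$;
\item integer \emph{offsets} $c(s)$ of the states, with $c(\Sigma_i)=b([J])$ for all $i$, and $c(s)\ge0$ if no atom is mapped to $s$.
\end{enumerate}
We say that $s\in\Sigma_i$ \emph{contains} the atoms in $f_i^{-1}(s)$, and write $u(s)$ for the sum of a vector $u$ over them. The design is \emph{feasible} if there are $u\in\mathbb R^{\A}$ and maps $g_i:[J]\to\Sigma_i$ with
\begin{equation}
\label{feasible}
 u(\A_t)=0\ \text{ for all }t,\qquad u(s)+b\big(g_i^{-1}(s)\big)=c(s)\ \text{ for all }i\text{ and }s\in\Sigma_i .
\end{equation}
\end{definition}

Let $\ell(a)$ be the level of $a$, and let $\A_{<t}=\A_0\cup\dots\cup\A_{t-1}$. For a vector $\delta$ on $\A_{<t}$, extended by zero to $\A$, define its \emph{leak}
\begin{equation}
 \Delta=-\sum_{l=1}^t\delta(\A_{<l})=-\sum_{a\in\A_{<t}}\big(t-\ell(a)\big)\delta_a .
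\end{equation}

\begin{definition}
A design is \emph{$\Lambda$-rigid} if the following conditions hold.
\begin{enumerate}
\item[(A)] For each $t\in[T]$, some subset of one $\Sigma_i$ contains exactly the atoms of $\A_{<t}$ and has total offset $0$. For each $j\in[J]$, some subset of one $\Sigma_i$ contains no atoms and has total offset $b([j])$.
\item[(B)] For each $t<T$ there is an $i$ such that $f_i$ is injective on $\A_t$ and, for every state $s\notin\Sigma_i$, the atoms of $\A_t$ in $s$ form the only subset of $\A_t$ with that total weight.
\item[(C)] If $1\le t<T$ and $\delta\in\mathbb R^{\A_{<t}}$ satisfies $\delta(s)\le0$ for all states containing no atom of level $t$, then $\lVert\delta\rVert_1\le\Lambda\Delta$.
\item[(D)] If $t=T$ and $\delta\in\mathbb R^{\A}$ satisfies $\delta(s)\le c(s)$ for all states, then $\big|\sum_a\delta_a\ln x_a\big|\le\Lambda\Delta$.
\end{enumerate}
\end{definition}

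\begin{remark}
\label{partition}
Assume (A), and let $\delta$ satisfy the hypothesis of (C) or (D). Then $\delta(\A_{<l})\le0$ for all $l\le t$, and hence $-\Delta\le\delta(\A_{<l})\le0$. So the sum of $\delta$ over any union of consecutive levels is at least $-\Delta$. Consequently, if some states with $\delta(s)\le0$, restricted to $\A_{<t}$, partition such a union, then $\sum_s|\delta(s)|\le\Delta$ over these states. The states may belong to different sets $\Sigma_i$.
\end{remark}

\begin{proposition}
\label{rigid}
Given a $\Lambda$-rigid design and the integer $\Lambda\ge1$, one can compute rational distributions on $\Sigma_1,\dots,\Sigma_m$ and rational numbers $h$ and $\gamma>0$ such that $\Hmin\le h-\gamma$ if the design is feasible, and $\Hmin\ge h+\gamma$ otherwise. The running time is polynomial in $\Lambda$ and in the binary length of the design.
\end{proposition}

\begin{proof}
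For a state $s$ and $t<T$, let $P^t(s)$ be the total weight of the atoms of level $t$ in $s$, and let $P^T(s)=c(s)$. We work with the unnormalized marginals
\begin{equation}
 P(s)=\sum_{t=0}^T\varepsilon^tP^t(s),
\end{equation}
where $\varepsilon$ is chosen below. The number $X_t=P^t(\Sigma_i)$ does not depend on $i$. Associate with each atom the cell $z_a=(f_1(a),\dots,f_m(a))$. These cells are distinct, by (A) and (B).

\emph{Parameters.}
Let $G$ be the incidence matrix of states and cells, so that couplings are the solutions of $GS=P$, $S\ge0$. Choose an integer $B\ge2$ that bounds the number of states and $\sum_t\lVert P^t\rVert_1$. We also require that, for every nonsingular square submatrix $G'$ of $G$, it bounds $|\det G'|$ and $\sum_t\lVert G'^{-1}P^t\rVert_1$, where $P^t$ is restricted to the rows of $G'$. The order of $G'$ is at most the number of states, so Cramer's rule supplies such a $B$ of polynomial length. It does not depend on $\varepsilon$.

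Put $\lambda=\ln(1/\varepsilon)$. In the estimates below we assume $\varepsilon\le1/(4B^2)$, and $\omega$ denotes error terms, not necessarily equal, with $|\omega|\le B^{C_1}\lambda\varepsilon$ for an absolute constant $C_1$. Let $\varepsilon$ be the largest power of $1/2$ such that
\begin{equation}
\label{epsilon}
 \varepsilon\le\frac1{4B^2},\qquad\lambda\ge1+2\Lambda(1+\lceil\log B\rceil),\qquad B^{C_1}\lambda\varepsilon\le\frac1{8B^3}.
\end{equation}
It has polynomially many bits.

\emph{An upper bound.}
Let $H_t=\sum_{a\in\A_{<t}}\varphi(x_a\varepsilon^{\ell(a)})$. Place the positive mass $x_a\varepsilon^{\ell(a)}-\lVert c\rVert_\infty\varepsilon^T$ on each cell $z_a$. No state receives more than $P(s)$; in particular, $P\ge0$. The deficits have the same total in every marginal, at most $B^{O(1)}\varepsilon^T$. Couple them arbitrarily. By \eqref{split}, and since the logarithm of the number of cells is at most $B$, the minimum entropy is at most
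\begin{equation}
\label{upper}
 H_T+\varepsilon^{T-1}\omega .
\end{equation}

\emph{Expansion of an optimal vertex.}
Let $S$ be a vertex of minimum entropy. The columns of $G$ on its support are independent, and we choose rows so as to obtain a nonsingular submatrix $G'$. Then $S=\sum_t\varepsilon^tS^t$, where $S^t=G'^{-1}P^t$ on the support of $S$ and $S^t=0$ elsewhere. All entries of the $S^t$ are integer multiples of $1/d$, where $d=|\det G'|\le B$, and $\sum_t\lVert S^t\rVert_1\le B$.

Consider a nonzero polynomial in $\varepsilon$ whose coefficients are multiples of $1/d$ with absolute sum at most $2B$. By \eqref{epsilon}, its value has the sign of its first nonzero coefficient. Applied to the entries of $GS-P$, this shows that $GS^t=P^t$ for every $t$. Applied to the entries of $S$, it shows that the first nonzero coefficient at any cell is positive.

We shall prove by induction on $t=0,\dots,T$ that
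\begin{equation}
\label{induction}
 \text{for all }l<t,\quad S^l\text{ equals }x_a\text{ at }z_a\text{ for }a\in\A_l,\text{ and vanishes elsewhere.}
\end{equation}
Assume this for some $t\le T$. Let $\delta_a=S^t(z_a)$ for $a\in\A_{<t}$, and let $y$ be the restriction of $S^t$ to all other cells. Then $y\ge0$. Writing $y(s)$ for the marginal mass of $y$ at $s$, we have
\begin{equation}
\label{balance}
 \delta(s)+y(s)=P^t(s)\qquad\text{for every state }s .
\end{equation}
Thus $\delta$ satisfies the hypothesis of (C) if $1\le t<T$, and that of (D) if $t=T$. Its leak $\Delta$ is a nonnegative multiple of $1/d$. For $t=0$, the vector $\delta$ is empty and $\Delta=0$.

At the cell $z_a$ of an atom $a\in\A_{<t}$, Taylor's formula gives
\[
 \varphi(S(z_a))=\varphi(x_a\varepsilon^{\ell(a)})+\varepsilon^t\big(\delta_a(\ell(a)\lambda-1-\ln x_a)+\omega\big),
\]
since the second-order term is $O(B^2\varepsilon^{2t-\ell(a)})$ and $\ell(a)<t$. At any other cell $z$ we have $|S(z)-\varepsilon^ty_z|\le B\varepsilon^{t+1}$ and $y_z\in\{0\}\cup[1/B,B]$, so
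\[
 \varphi(S(z))=\varepsilon^t\big(t\lambda y_z+\varphi(y_z)+\omega\big).
\]
The support has at most $B$ cells, and $\sum_a\ell(a)\delta_a+t\lVert y\rVert_1=tX_t+\Delta$. Summing, we obtain
\begin{equation}
\label{expansion}
 H(S)=H_t+\varepsilon^t\Big(t\lambda X_t+\lambda\Delta-\sum_a\delta_a(1+\ln x_a)+H(y)+\omega\Big).
\end{equation}

\emph{The induction step.}
Let $t<T$, and let $x^t$ be the vector of weights on $\A_t$. The bound \eqref{upper} has the form $H_t+\varepsilon^t(t\lambda X_t+H(x^t)+\omega)$. Comparison with \eqref{expansion} gives
\[
 \lambda\Delta-\sum_a\delta_a(1+\ln x_a)+H(y)-H(x^t)\le\omega .
\]
Take $i$ from (B), and let $\tilde y$ be the $i$th marginal of $y$. The nonzero entries of $P^t$ on $\Sigma_i$ are those of $x^t$. So \eqref{balance} and \eqref{lipschitz} give $|H(\tilde y)-H(x^t)|\le(1+\ln B)\lVert\delta\rVert_1$. The sum over $a$ obeys the same bound. By (C) and \eqref{epsilon},
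\[
 \Delta+\big(H(y)-H(\tilde y)\big)\le\omega<1/B .
\]
Both terms on the left are nonnegative. Hence $\Delta=0$, and so $\delta=0$. By \eqref{split}, no two cells in the support of $y$ have the same $i$th coordinate. These cells therefore correspond to the atoms $a\in\A_t$, the cell of $a$ having mass $x_a$ and $i$th coordinate $f_i(a)$.

For a state $s\notin\Sigma_i$, the atoms whose cells have $s$ as a coordinate have total weight $P^t(s)$. By (B), they are exactly the atoms of $\A_t$ contained in $s$. So the cell of $a$ is $z_a$, which proves \eqref{induction} for $t+1$.

\emph{The last scale.}
Let $t=T$, and put $H^*=H_T+\varepsilon^T(T\lambda X_T+H(b))$. The mass of $y$ is $b([J])+\theta$, where $\theta=-\delta(\A)\in[0,\Delta]$. By (A) and \eqref{balance}, each $b([j])$ is a sum of entries of $y$. List the positive entries of $y$ in decreasing order and apply Lemma \ref{major}. By \eqref{lipschitz}, $H(b')\ge H(b)-(1+\ln B)\Delta$. Together with \eqref{expansion}, (D) and \eqref{epsilon}, this yields
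\[
 H(S)\ge H^*+\varepsilon^T\Big(\Delta+\frac{\lVert y-b'\rVert_2^2}{2B}+\omega\Big).
\]
If $\Delta=0$ and $y=b'$, then $\delta$ sums to zero on every level and the masses of $y$ are the items. Letting $g_i(j)$ be the $i$th coordinate of the cell of $b_j$, we see from \eqref{balance} that the design is feasible. Hence, for an infeasible design, $\Delta$ or an entry of $y-b'$ is a nonzero multiple of $1/d$, and
\begin{equation}
\label{no}
 H(S)\ge H^*+\frac{3\varepsilon^T}{8B^3}.
\end{equation}

Conversely, suppose that \eqref{feasible} holds. For fixed maps $g_i$, it is a linear system in $u$, and by (A) its first group of equations consists of sums of left-hand sides of the second. By Cramer's rule we may thus take $\lVert u\rVert_1\le B^{O(1)}$. The vector $u$ has zero leak and satisfies the hypothesis of (D), so $\sum_au_a\ln x_a=0$. Place the mass $x_a\varepsilon^{\ell(a)}+u_a\varepsilon^T$, which is positive when $C_1$ is large enough, on $z_a$. Place the mass $b_j\varepsilon^T$ on $(g_1(j),\dots,g_m(j))$. This is a coupling. The first-order terms in Taylor's formula sum to zero, and coincidences of cells only lower the entropy. Therefore
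\begin{equation}
\label{yes}
 H(S)\le H^*+\varepsilon^T\omega\le H^*+\frac{\varepsilon^T}{8B^3}.
\end{equation}

Finally, divide the marginals by their common mass $Z$ and use \eqref{normalize}. Take $\gamma=\varepsilon^T/(16B^3Z)$, and let $h$ be a rational number within $\gamma$ of $\big(H^*+\varepsilon^T/(4B^3)\big)/Z+\ln Z$. Finding $h$ requires logarithms to polynomially many digits only.
\end{proof}

\subsection{Many marginals}
\label{many}

\begin{lemma}
\label{layoutmany}
The selection system of Lemma \ref{circuit} can be converted in time $k^{O(1)}$ into a $k^{O(1)}$-rigid design with $O(\mu)$ marginals of at most $\nu$ states each, which is feasible if and only if the selection system is solvable.
\end{lemma}

\begin{proof}
The atoms are the elements $a\in V$ and a further copy $a^*$ of each. Let $T=|V|$. The pairs $\{a,\bar a\}$ form the first $T/2$ levels, and the pairs $\{a^*,\bar a^*\}$ form the last $T/2$. In each pair $\{a,\bar a\}$ the weights are $1$ and $2$, and $x_{a^*}=x_a$. A \emph{remainder} state contains all atoms not otherwise placed in its marginal, and its offset brings the total to $b([J])$. There are three kinds of marginals.

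\begin{enumerate}
\item \emph{Cuts.} Form the list $\A_0,\dots,\A_{T-1},b_J,\dots,b_1$. A marginal of this kind cuts the list in at most $\nu-1$ places. Its states are the resulting intervals, and the offset of an interval is the sum of its items. Use enough such marginals to cut between every two consecutive terms.
\item \emph{Guards.} Each set $\{a,a^*\}$ is a state with offset $0$, called a guard. Put up to $\nu-1$ guards in a marginal, together with a remainder.
\item \emph{Packs.} For a pack, let $U$ be the union of its tests and $c_U$ the sum of its targets. One marginal has the tests as states, with their targets as offsets, and a remainder. A second marginal has the state $V\setminus U$ and a remainder. The offset of $V\setminus U$ is $-c_U$ if the pack is ordinary, and $b([J])-c_U$ if it is selecting.
\end{enumerate}
As $|V|$ and $J$ are $O(\mu\nu)$, we need $O(\mu)$ marginals.

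\emph{Rigidity.}
The cuts give (A). A marginal containing the guard $\{a,a^*\}$ is injective on the levels of $a$ and of $a^*$, and the weights $1,2$ have distinct subset sums. This gives (B).

For (C) we use Remark \ref{partition}. If $t<T/2$, the guards give $\delta_a\le0$ on $\A_{<t}$, so $\lVert\delta\rVert_1\le\Delta$. Let $t\ge T/2$. For each pack, its tests and the set $V\setminus U$ are states without atoms of level $t$, and they partition $V$. So $|\delta(s)|\le\Delta$ for every test, and stability gives $|\delta_a|\le\Lambda_0\Delta$ on $V$, with $\Lambda_0=k^{O(1)}$. If $a^*$ has level less than $t$, its guard gives $\delta_{a^*}\le\Lambda_0\Delta$, and likewise $\delta_{\bar a^*}\le\Lambda_0\Delta$. The sum of these two entries is at least $-\Delta$, so both are at most $(\Lambda_0+1)\Delta$ in absolute value.

For (D), the guards have offset $0$ and partition $\A$, and the weight is constant on each guard. Hence $|\sum_a\delta_a\ln x_a|\le\Delta\ln2$.

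\emph{Equivalence.}
Given a solution $u$, put $u_{a^*}=-u_a$. All level sums vanish. In the cut marginals, place each item in its interval. For a selecting pack, place $I_s$ in the state $s$ of the first marginal, and place the unselected items in the state $V\setminus U$ of the second. In all other cases place the items in the remainder. Since $u(V\setminus U)=-u(U)$, condition \eqref{feasible} holds at all states other than remainders. It holds at the remainders by subtraction from the totals.

Conversely, assume \eqref{feasible}. For an ordinary pack, we have $u(s)\le c(s)$ on its tests and $u(V\setminus U)\le-c_U$. Both sides of these inequalities sum to zero, so all are equalities. For a selecting pack, its first marginal supplies the sets $I_s=g_i^{-1}(s)$.
\end{proof}

\subsection{Three marginals}
\label{three}

\begin{lemma}
\label{layoutthree}
If $\mu=1$, the selection system of Lemma \ref{circuit} can be converted in time $\nu^{O(1)}$ into a $\nu^{O(1)}$-rigid design with three marginals of $O(\nu)$ states each, which is feasible if and only if the selection system is solvable.
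\end{lemma}

\begin{proof}
There is one selecting pack. Number the ordinary packs $0,\dots,r-1$, repeating one if necessary so that $r=O(1)$ is even. The levels are $\A_l=V\times\{l\}$ for $0\le l\le r$, so $T=r+1$. Identify $V$ with $[\,|V|\,]$. The atom $(a,l)$ has weight $2^a$ if $l<r$, and weight $1$ if $l=r$. For $0\le l\le r-2$, call the set $\{(a,l),(a,l+1)\}$ a \emph{bridge} of index $l$. Bridges will be states with offset $0$.

\begin{enumerate}
\item $\Sigma_1$ consists of the bridges of even index, and of the state $\A_r$ with offset $b([J])$.
\item $\Sigma_2$ contains the bridges of odd index, and the guards $\{(a,0),(a,r)\}$ with offset $0$. It also contains the sets $s\times\{r-1\}$, for the tests $s$ of the selecting pack, with their targets as offsets. The rest of $\A_{r-1}$ forms one state, whose offset brings the total to $b([J])$.
\item $\Sigma_3$ contains, for each $l<r$, the sets $s\times\{l\}$ for the tests $s$ of ordinary pack $l$, with offsets $(-1)^{l+1}c(s)$. The rest of $\A_l$ forms one state, whose offset brings the total on this level to $0$. In addition, $\Sigma_3$ contains the state $\A_r$ with offset $0$ and, for each $j$, a state without atoms and with offset $b_j$.
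\end{enumerate}

\emph{Rigidity.}
The third marginal gives (A). For (B) on a level $l<r$, note that $f_1$ is injective there and the weights have distinct subset sums. On level $r$ the map $f_2$ is injective, and every state of the other two marginals contains either all or none of $\A_r$.

Let $\delta$ be as in (C), so that $t\le r$. For $l+1<t$, the bridges of index $l$ partition $\A_l\cup\A_{l+1}$. Remark \ref{partition} gives
\begin{equation}
\label{bridge}
 |\delta_{a,l}+\delta_{a,l+1}|\le\Delta .
\end{equation}
It thus suffices to bound $\delta$ on level $0$. If $t<r$, the guards give $\delta_{a,0}\le0$, and so $|\delta_{a,0}|\le\Delta$. Let $t=r$. Each pack, together with its rest, partitions some level $l<r$ into states, so $|\delta(s\times\{l\})|\le\Delta$ for its tests $s$. By \eqref{bridge}, $|\delta(s\times\{0\})|\le(1+r|V|)\Delta$ for every test. Stability now bounds $\delta$ on level $0$ by $\nu^{O(1)}\Delta$.

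For (D), the bridges of even index partition $\A_{<r}$, the weight is constant on each bridge, and $\ln x$ vanishes on $\A_r$. The sum in (D) is therefore at most $|V|\Delta$ in absolute value.

\emph{Equivalence.}
Given a solution $u$, put $u_{a,l}=(-1)^{l+1}u_a$ for $l<r$, and $u_{a,r}=u_a$. In $\Sigma_1$, place all items in $\A_r$. In $\Sigma_2$, place $I_s$ in $s\times\{r-1\}$ and the other items in the rest of $\A_{r-1}$. In $\Sigma_3$, place each item in its own state. Then \eqref{feasible} holds.

Conversely, assume \eqref{feasible}, so that $u(s)\le c(s)$ at every state. Over the bridges of one index, both sides sum to zero, so equality holds at each bridge. The same applies to the states of $\Sigma_3$ on one level. Thus $u_{a,l}=(-1)^{l+1}u_a$ for $l<r$, where $u_a=u_{a,r-1}$, and this vector meets the targets of all ordinary packs. The map $g_2$ supplies the sets $I_s$.
\end{proof}

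\begin{proof}[Proof of Theorem \ref{mainthm}]
Let $C_2\ge3$ be a constant such that Lemma \ref{layoutmany} uses at most $C_2\mu$ marginals and Lemma \ref{layoutthree} at most $C_2\nu$ states per marginal. Take $C=64C_2^2$. Note that $L\ge\frac14\log\nu$ in Lemma \ref{circuit}.

If $m\ge C_2$, put $\mu=\lfloor m/C_2\rfloor$ and $\nu=n$. Then $\mu L\ge m\log n/(8C_2)\ge8R$ and $\mu\nu\ge k$. Regard the given system as an $(R,\mu\nu)$-system, and apply Lemmas \ref{circuit} and \ref{layoutmany}.

If $3\le m<C_2$, put $\mu=1$ and $\nu=\lfloor n/C_2\rfloor$. The hypotheses give $\log n\ge64C_2R$ and $n\ge64C_2k$. Hence $\nu\ge\max\{k,\sqrt n\}$ and $L\ge\frac18\log n\ge8R$. Apply Lemmas \ref{circuit} and \ref{layoutthree}.

In both cases, Proposition \ref{rigid} produces at most $m$ distributions on at most $n$ letters, with the required $h$ and $\gamma$. Adding letters of probability zero and marginals concentrated at one letter does not change $\Hmin$.
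\end{proof}

\section{Consequences and comments}
\label{comments}

\subsection{Running times}

\begin{corollary}
\label{encode}
There is an absolute constant $c>0$ such that, for all $m\ge3$ and $n\ge2$, the conclusion of Theorem \ref{mainthm} holds with the system replaced by a \textsc{3-Sat} instance with $N$ clauses, where $1\le N\le c\,m^2n\log n$, or by a \textsc{Subset sum} instance of order $N$, where $1\le N\le c\,m^{3/2}n\sqrt{\log n}$.
\end{corollary}

\begin{proof}
If $m\log n\ge10C$, apply Lemma \ref{sources} with $R=\lfloor m\log n/C\rfloor$ and $k=\lfloor mn/C\rfloor$. Only finitely many pairs $(m,n)$ remain, and for small $c$ they admit no $N$.
\end{proof}

\begin{corollary}
\label{times}
Let $f\ge1$ be nondecreasing.
\begin{enumerate}
\item \textsc{Minimum entropy coupling} is NP-hard for Bernoulli marginals. If this case can be solved in time $O^*(2^{f(m)})$, then \textsc{3-Sat} with $N$ clauses can be solved in time $O^*(2^{O(f(m))})$ with $m=O(\sqrt N)$, and \textsc{Subset sum} of order $N$ with $m=O(N^{2/3})$.
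\item If the case of three marginals can be solved in time $O^*(2^{f(n)})$, then \textsc{3-Sat} with $N$ clauses can be solved in time $O^*(2^{O(f(n))})$ with $n=O(N/\log N)$, and \textsc{Subset sum} of order $N$ with $n=O(N/\sqrt{\log N})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Corollary \ref{encode} with $n=2$ or $m=3$, taking the other parameter as small as allowed. Solve the resulting instance with $\eta=\gamma/3$, evaluate the entropy of the output to within $\gamma/3$, and compare it with $h$.
\end{proof}

In particular, an extension of the single-exponential algorithm of \cite{ckqgk} from two marginals to three would solve \textsc{Subset sum} of order $N$ in time $2^{O(N/\sqrt{\log N})}$. An $O^*(2^{m^{2-\rho}})$ algorithm for Bernoulli marginals, with $0<\rho<2$, would solve \textsc{3-Sat} with $N$ clauses in time $2^{O(N^{1-\rho/2})}$.

The exponential time hypothesis (ETH) implies that \textsc{3-Sat} with $N$ clauses cannot be solved in time $2^{o(N)}$ \cite{ipz}. The same proof therefore gives the following bounds, which match \eqref{enumeration}.

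\begin{corollary}
\label{eth}
If ETH holds, \textsc{Minimum entropy coupling} cannot be solved in time $O^*(2^{o(n\log n)})$ for $m=3$, in time $O^*(2^{o(m^2)})$ for $n=2$, or in time $O^*(2^{o(n^3\log n)})$ for $m=n$.
\end{corollary}

\begin{remark}
A recent preprint \cite{refutation} announces a refutation of the counting version of ETH, and a subexponential counting algorithm would also decide satisfiability. We have not verified that claim. Corollary \ref{eth} is the only result here that depends on ETH. Theorem \ref{mainthm} and Corollaries \ref{encode} and \ref{times} are unconditional, and they transfer whatever lower bounds hold for the two source problems.
\end{remark}

\subsection{Compression of instances}

A \emph{compression} of a decision problem is a polynomial-time map from its instances to equivalent instances of an arbitrary fixed language. In \textsc{Exact red-blue dominating set}, one is given a bipartite graph with red and blue sides and an integer bound. The question is whether there is a set of red vertices, of size within the bound, containing exactly one neighbor of each blue vertex. Jansen and Pieterse \cite{jp} proved that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, its instances on $v$ vertices have no compression to $O(v^{2-\rho})$ bits for any $\rho>0$.

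\begin{corollary}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, deciding whether $\Hmin(P_1,\dots,P_m)\le h$, for rational Bernoulli marginals and rational $h$, has no compression to $O(m^{3-\rho})$ bits for any $\rho>0$.
\end{corollary}

\begin{proof}
We may assume $\rho<1$. After adding slack unknowns for the size bound, an instance on $v$ vertices is a system of at most $v+1$ equations, with coefficients $0$ and $1$, in at most $2v$ binary unknowns. Merging the equations in base $2v+2$ gives a \textsc{Subset sum} instance of order $O(v\log v)$. Corollary \ref{encode} converts it into $m=O((v\log v)^{2/3})$ Bernoulli marginals and a threshold. Now $m^{3-\rho}=O(v^{2-\rho/3})$.
\end{proof}

\subsection{Limitations}

The probabilities in our instances have polynomially many bits, and the gap $\gamma$ is exponentially small. The results therefore concern exact and high-precision solutions, and they are consistent with the approximation schemes of \cite{compton,wang}. We do not claim strong NP-hardness for Bernoulli marginals. The proof of Proposition \ref{rigid} uses the form of the Shannon entropy, and we make no claim for other R\'enyi orders. The restriction $m\ge3$ has a concrete reason: by the algorithm of \cite{ckqgk}, a version of Theorem \ref{mainthm} for $m=2$ would itself give a $2^{O(N/\sqrt{\log N})}$ algorithm for \textsc{Subset sum} of order $N$.

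\section{Conclusions}

For every $m\ge3$ and $n\ge2$, entropy minimization over the couplings of $m$ distributions on $n$ letters can express satisfiability problems whose size is proportional to the exponent $m^2n\log n$ of vertex enumeration. This gives a quantitative form of the NP-hardness theorem of \cite{kss} for several marginals, and extends the hardness to binary alphabets. The main tool, Proposition \ref{rigid}, forces the leading terms of an optimal coupling while leaving its lower-order terms free to solve a linear system. It remains open whether similar reductions exist when the probabilities have a polynomially bounded common denominator.

\end{document}
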